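# Almost Linear Extended Formulations for the Summed Start-up Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many inequalities are needed to model the convex hull of the summed start-up costs of a single unit exactly, if additional variables are allowed. The known formulations for $T$ periods use $\Theta(T^2)$. We show that $O(T^{3/2})$ inequalities suffice for every concave start-up cost function and all period lengths, and that $T^{1+o(1)}$ suffice if the costs are integers with $T^{o(1)}$ bits. The exponent of the second bound is optimal, and it is attained although the costs may have $\Theta(T^2)$ degrees of freedom. The same bounds hold for weighted associahedra.

## 1 Introduction

Brandenberg, Huber and Silbernagl (2015) describe the convex hull of the summed start-up costs over $T$ periods of possibly different lengths. For a concave start-up cost function, their description has one inequality for each binary tree on $T$ nodes. These inequalities converge slowly as cutting planes, which directs attention to extended formulations.

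Two exact formulations of polynomial size are known. The shortest path model has one arc for each offline interval (see Queyranne and Wolsey, 2017). The temperature model (Silbernagl et al., 2014; Silbernagl, 2016) covers exponential costs with $O(T)$ variables. Both have $\Theta(T^2)$ inequalities, and we know of no published subquadratic formulation for general concave costs. A quadratic size even looks unavoidable. With varying period lengths there are $\Theta(T^2)$ different offline times, their costs can be perturbed independently, and no symmetry is left to exploit by sorting networks (Goemans, 2015).

Our main result is that the exact convex hull nevertheless has an extended formulation with
$$\Lambda\cdot T\cdot 2^{O(\log^{2/3}T)}$$
inequalities (Theorem 7). Here $\Lambda$ counts the binary orders of magnitude among the second differences of the costs, and is at most their bit length if the costs are integers. A second construction gives $O(T^{3/2})$ inequalities regardless of $\Lambda$ (Theorem 12). These bounds

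- determine the extension complexity up to a factor $T^{o(1)}$ for all data of moderate precision, since $T+1$ inequalities are always necessary,
- show that no concave instance requires quadratic size, and
- carry over to associahedra, whose $\Theta(T^2)$ facets can be moved independently (Corollary 13).

Several ideas are borrowed. Sharing one rescaled term among well-separated parts of a slack matrix goes back to Shitov (2014) and Kwan, Sauermann and Zhao (2022); see also Black et al. (2026). Absorbing signed terms into a Hamming-type distance appears in Hrubeš (2020). Our labeling in Section 5 uses the progression-free sets of Behrend (1946), in the manner of Ruzsa and Szemerédi (1978) and Chandra, Furst and Lipton (1983). To our knowledge, the use of such labelings to shrink an extended formulation is new.

## 2 Preliminaries

The start-up cost function $\mathrm{CU}:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is non-decreasing and concave, with $\mathrm{CU}(0)=0$. The periods have lengths $L^1,\dots,L^T>0$, and the unit has been offline for a time $\mathrm{PDT}\ge0$ before period 1. In a schedule $v\in\{0,1\}^T$, each start-up costs $\mathrm{CU}$ of the preceding offline time. We write $\mathrm{DCU}^\Sigma(v)$ for the sum of these costs and $\mathrm{LCU}^\Sigma$ for its convex envelope on $[0,1]^T$. The polyhedron of interest is $\operatorname{epi}(\mathrm{LCU}^\Sigma)$.

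The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. As usual, equations are not counted. Our epigraph is pointed and has dimension $T+1$, so its extension complexity is at least $T+1$.

The *non-negative rank* $\operatorname{rk}_+M$ is the least number of non-negative rank-one matrices with sum $M$. We regard matrices as functions of a row $D$ and a column $p$, and use three facts.

- **(R1)** $\operatorname{rk}_+$ is subadditive under sums and under partitions of the columns.
- **(R2)** If $M\ge0$ depends on $p$ only through a quantity with $r$ values, then $\operatorname{rk}_+M\le r$.
- **(R3)** If $M(D,(x,y))=M'(D,x)+M''(D,y)\ge0$ for all $(x,y)\in X\times Y$, then $\operatorname{rk}_+M\le|X|+|Y|$.

For (R3), move $\min_xM'(D,x)$ from the first summand to the second and apply (R2). All logarithms are binary.

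The argument is organized as follows:

- Section 3 reduces the problem to a matrix indexed by the down-sets and the points of a weighted grid.
- Section 4 divides the grid into nested blocks, from which each down-set selects a few.
- Section 5 shows that the block of a point can be exchanged for a selected block at a small penalty.
- Section 6 pays these penalties and proves the almost linear bound.
- Section 7 treats weights of arbitrary magnitude.

## 3 Reduction to a Grid

An *interval function* is a function
$$f(v)=\sum_I w_I\max_{t\in I}v^t\qquad(v\in[0,1]^T),$$
where $I$ runs over the non-empty intervals of periods and $w_I\ge0$ whenever $|I|\ge2$.

Let $C(I)$ be the start-up cost caused by a maximal offline interval $I$. This is $\mathrm{CU}$ of the length of $I$, with $\mathrm{PDT}$ added to the length if $1\in I$, except that $C(I)=0$ if $T\in I$ or $I=\emptyset$. Put
$$w_{[t,t']}:=C([t+1,t'])+C([t,t'-1])-C([t,t'])-C([t+1,t'-1]).\tag{1}$$

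**Lemma 1.** *We have $\mathrm{LCU}^\Sigma(v)=\mathrm{CU}(\mathrm{PDT})\,v^1+\sum_Iw_I\max_{t\in I}v^t$, and this is an interval function.*

*Proof.* For $t<t'$, the weight (1) is non-negative by concavity if $t'<T$, and by monotonicity if $t'=T$. Telescoping gives $\sum_{I\subseteq J}w_I=-C(J)$ for each interval $J$, and in particular $\sum_Iw_I=0$. For binary $v$, the maximal offline intervals therefore cost
$$-\sum_Iw_I\Big(1-\max_{t\in I}v^t\Big)=\sum_Iw_I\max_{t\in I}v^t$$
in total, and a start-up in period 1 adds $\mathrm{CU}(\mathrm{PDT})$.

So the claimed expression is convex and agrees with $\mathrm{DCU}^\Sigma$ on $\{0,1\}^T$. At any $v$, it equals the average of its values at the level sets $\mathbf 1[v>\theta]$, $\theta\in[0,1)$. Hence it is the convex envelope. ∎

The last step is the standard argument for the extension of Lovász (1983). We call $I$ *inner* if $|I|\ge3$ and $1,T\notin I$. Let $\Lambda$ be the number of different values $\lfloor\log w_I\rfloor$ over the inner intervals with $w_I>0$, or $1$ if there are none.

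Now let $G=\{0,\dots,n-1\}^2$ be a grid whose cells $(\alpha,\beta)$ have weights $w_{\alpha\beta}\ge0$, and write $w(Z)$ for the weight of $Z\subseteq G$. A *down-set* is a subset of $G$ that is closed under decreasing either coordinate. Each point $p=(a,b)\in G$ has the quadrants
$$p^-=\{\alpha<a,\ \beta<b\},\qquad p^+=\{\alpha\ge a,\ \beta\ge b\}.$$
For a down-set $D$ and $Z\subseteq G$, define
$$S_Z(D,p):=w\big((Z\cap p^-)\setminus D\big)+w(Z\cap p^+\cap D),\qquad S:=S_G.$$
Enlarging the grid by cells of weight zero only adds rows and columns to $S$.

**Lemma 2.** *Let $f$ be an interval function and let $r(n)\ge n$ be non-decreasing. Suppose that $\operatorname{rk}_+S\le r(n)$ for every $n\times n$ grid whose positive weights are weights of inner intervals of $f$. Then*
$$\operatorname{xc}(\operatorname{epi}f)=O\Big(T+\sum_{0\le e<\log T}2^e\,r\big(\lceil T/2^e\rceil\big)\Big).$$

*Proof.* We model each non-linear part of $f$ by a variable whose least feasible value is that part. A non-inner interval with at least two periods arises from a smaller non-inner interval by adding one period. All their maxima can thus be modeled with $O(T)$ inequalities.

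Bisect the periods recursively, so that each inner interval is cut for the first time in exactly one step. Consider a step that cuts a range of $n=n_1+n_2$ periods between $t_0$ and $t_0+1$. Introduce variables
$$0\le x_0\le\dots\le x_{n_1-1}\le1,\qquad 1\ge y_0\ge\dots\ge y_{n_2-1}\ge0,$$
with $x_\alpha\ge v^{t_0-\alpha}$ and $y_\beta\ge v^{t_0+n_2-\beta}$. For $\alpha<n_1$ and $\beta<n_2$, give the cell $(\alpha,\beta)$ the weight of $[t_0-\alpha,\,t_0+n_2-\beta]$ if this interval is inner. All other cells get weight zero. The contribution of this step to $f(v)$ is the least feasible value of
$$\Phi(x,y)=\sum w_{\alpha\beta}\max(x_\alpha,y_\beta).$$

Let $\Phi_D=\sum_{D}w_{\alpha\beta}y_\beta+\sum_{G\setminus D}w_{\alpha\beta}x_\alpha$. Since $\{x_\alpha<y_\beta\}$ is a down-set, $\Phi=\max_D\Phi_D$. The level set of $(x,y)$ at height $\theta$ has the form $(\mathbf 1[\alpha\ge a],\mathbf 1[\beta<b])$ for a point $p_\theta=(a,b)\in G$, and comparing cell by cell gives
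$$\Phi(x,y)-\Phi_D(x,y)=\int_0^1S(D,p_\theta)\,d\theta .$$
Following Yannakakis (1991), write $S(D,p)=U(D)^\top V(p)$ with non-negative vectors of length $r(n)$, and impose
$$\xi\ge0,\qquad z=\Phi_D(x,y)+U(D)^\top\xi\quad\text{for all }D.$$
Every solution has $z\ge\Phi(x,y)$, and $\xi=\int_0^1V(p_\theta)\,d\theta$ attains equality. The step thus needs $r(n)+O(n)$ inequalities. At depth $e$ there are at most $2^e$ ranges, each with at most $\lceil T/2^e\rceil$ periods. ∎

## 4 Notation for Blocks

Let $n=K^d$ with $K\ge2$. Write the coordinates of $p=(a,b)$ in base $K$, with digits $a_1,\dots,a_d$ and $b_1,\dots,b_d$, most significant first, and put $s_i:=a_i-b_i$.

- The *block* $B_i(p)$ of level $i$ consists of the cells that share the first $i$ digits of both coordinates with $p$. Thus $B_0(p)=G$ and $B_d(p)=\{p\}$. A block of level $i$ is determined by its digits $a_1,\dots,a_i$ and $s_1,\dots,s_i$.
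- The blocks of level $i$ inside a block of level $i-1$ are its *children*. The children with a common value of $s_i$ form a *diagonal*, which is ordered by $a_i$. If $B'$ precedes $B''$ on a diagonal, then $B''\subseteq p^+$ for all $p\in B'$, and $B'\subseteq p^-$ for all $p\in B''$.
- For a block $B$ of level $i$, let $B\circ p$ be the point of $B$ whose digits after position $i$ are those of $p$.

Up to and including Proposition 6, all weights lie in $\{0\}\cup[1,2]$.

The *type* of a block is its weight rounded up to a power of two, or $0$ if its weight is zero. There are at most $2\log n+4$ types. The *residue* of a child is its position, modulo $9^d$, among the blocks of the same type on its diagonal. Two points belong to the same *class* if their blocks have the same type and residue on each level $1,\dots,d$. The number of classes is at most
$$\big(9^d(2\log n+4)\big)^d.\tag{2}$$

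Fix a class $\Omega$, and call a block *active* if it meets $\Omega$. All active blocks of level $i$ have the same type $W_i$, and $W_0\ge\dots\ge W_d$. For $l\le i$, let $N_{l,i}\ge1$ be the largest number of active blocks of level $i$ inside an active block of level $l$. As these blocks are disjoint,
$$N_{l,i}W_i\le2W_l.\tag{3}$$

Given a down-set $D$, an active child $B'$ of a block $B$ of level $i-1$ is *close* if
$$S_{B\setminus B'}(D,p)<\tfrac14(9^d-1)W_i\quad\text{for some }p\in B'.$$

**Lemma 3.** *Each diagonal contains at most one close block.*

*Proof.* Suppose that $B'$ and $B''$ are close, with witnesses $p'$ and $p''$, and that $B'$ comes first. At least $9^d-1$ blocks of type $W_i$ lie between them, all inside $p'^+\cap p''^-$. Their cells in $D$ count in $S_{B\setminus B'}(D,p')$, and their other cells count in $S_{B\setminus B''}(D,p'')$. These two values therefore sum to at least $\frac12(9^d-1)W_i$, a contradiction. ∎

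**Definition 4.** Put $A_0:=G$. Let $A_i=A_i(D;s_1,\dots,s_i)$ be the close child of $A_{i-1}$ on the diagonal $s_i$. If there is none, or if $A_{i-1}=\bot$, put $A_i:=\bot$. The blocks arising in this way are *selected* by $D$. Let $j_i$ be the digit $a_i$ of $A_i$, with $j_i=\bot$ if $A_i=\bot$.

In the entry $(D,p)$ of a matrix, $A_i$ and $j_i$ are evaluated at the digits $s_1,\dots,s_i$ of $p$. The *mismatch* on level $i$ is
$$\chi_i(D,p):=\mathbf 1[\,j_i\ne a_i\,].$$
By (R2), $\operatorname{rk}_+\chi_i\le(2K)^iK$.

## 5 Transferring Values between Blocks

If $\chi_1=\dots=\chi_i=0$, then $A_i=B_i(p)$. A value attached to the block of $p$ should therefore be replaceable by the value of $A_i$, provided mismatches are penalized. There may be $K^{2i}$ unrelated values, while we can afford only about $K^i$ rank-one terms. We will place the values on the edges of a bipartite graph with about $K^i$ nodes, in such a way that the selected blocks do not interfere with each other.

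Let $\kappa$ be a coloring of the integers in $(-2K,3K)$ with $\Gamma=2^{O(\sqrt{\log K})}$ colors and no monochromatic non-constant three-term arithmetic progression. Behrend's construction provides one. Shift the integers to be non-negative and write them with $k=\lceil\sqrt{\log 5K}\,\rceil$ digits in base $2^k$. Record the sum of the squared digits and, for each digit, the half of the digit range containing it. In a monochromatic progression, $x+z=2y$ then holds digit by digit, and strict convexity gives $x=y=z$.

**Lemma 5.** *Let $1\le i\le d$, let $\varphi$ map the active blocks of level $i$ to $[0,1]$, and put $\varphi(\bot)=1$. On the columns $p\in\Omega$, the matrix*
$$\varphi(B_i(p))-\varphi(A_i)+\sum_{l=1}^i(N_{l,i}+1)\,\chi_l\tag{4}$$
*is non-negative and has non-negative rank at most $(2i+3)K^2(3K\Gamma)^i$.*

*Proof.* For a block of level $i$ and $t<i$, put
$$\kappa_t=\kappa(a_t+2s_{t+1}),\qquad g_t=(a_t+s_{t+1},\,\kappa_t),$$
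and let $g_i=a_i$. Give the block the two labels
$$g=(s_1,g_1,\dots,g_i),\qquad h=(s_1,\dots,s_i,\ \kappa_1,\dots,\kappa_{i-1},\ a_i).$$
Each label takes at most $K(3K\Gamma)^i$ values, and together they determine the block.

Write $\psi=1-\varphi$ and $B=B_i(p)$. We introduce the following quantities.

- Let $u_\gamma(D)=1$ if $D$ selects a block of level $i$ with $g$-label $\gamma$, and $u_\gamma(D)=0$ otherwise. Abbreviate $u=u_{g(B)}(D)$.
- Let $E(D,p)=\sum u_{g(B'')}(D)\,\psi(B'')$, summed over the active blocks $B''$ of level $i$ with $h(B'')=h(B)$.
- For $t<i$, let $\chi'_t=0$ if $j_t\ne\bot$ and $\kappa(j_t+2s_{t+1})=\kappa_t(B)$, and $\chi'_t=1$ otherwise. Put $\chi'_i=\chi_i$.
- For $l\le i$, let $\omega_l=1$ if $D$ selects a block of level $i$ that agrees with $B$ in $s_1,\dots,s_l$ and $g_l,\dots,g_i$, and $\omega_l=0$ otherwise. Then $\omega_1=u$. Put $\omega_{i+1}=1$.

The matrix (4) equals
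$$\begin{aligned}
&(1-u)(1-\psi(B))+\big[E-u\,\psi(B)\big]+\sum_{l=1}^iN_{l,i}(\chi_l-\chi'_l)\\
&\quad+\sum_{l=1}^i\big[\omega_l+\chi_l-\omega_{l+1}\big]+\Big[\psi(A_i)+\sum_{l=1}^iN_{l,i}\chi'_l-E\Big].
\end{aligned}$$
We show that each of these $2i+3$ terms has non-negative rank at most $K^2(3K\Gamma)^i$.

The first term is a sum over all $\gamma$ of $1-u_\gamma(D)$ times a non-negative function of $p$. The second has the same form with $u_\gamma(D)$, since $u\,\psi(B)$ is one of the summands of $E$.

The difference $\chi_l-\chi'_l$ is non-negative and vanishes for $l=i$. For $l<i$, it depends on $p$ only through $s_1,\dots,s_{l+1}$ and $a_l$, so (R2) applies.

Next, suppose that $\omega_{l+1}=1$ and $\chi_l=0$. If $l=i$, then $A_i$ witnesses $\omega_i=1$. If $l<i$, the witness for $\omega_{l+1}$ lies in $A_l$, so its $l$-th digit is $j_l=a_l$. It also shares $s_{l+1}$ with $B$, and hence $g_l$. In both cases $\omega_l=1$, which proves $\omega_l+\chi_l-\omega_{l+1}\ge0$. This term depends on $p$ only through $s_1,\dots,s_{\min(l+1,i)}$, $a_l$ and $g_{l+1},\dots,g_i$, so (R2) applies again.

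The last term depends on $p$ only through $h(B)$, and it remains to show that it is non-negative. Let $l$ be the first index with $\chi'_l=1$, or $l=i$ if there is none. Consider a block $B''$ contributing to $E$, and a selected block $A'=A_i(D;s'_1,\dots,s'_i)$ with $g(A')=g(B'')$. We claim that $s'_t=s_t$ for all $t\le l$.

The labels give $s'_1=s_1$. Assume the claim up to some $t<l$. Then the $t$-th digit of $A'$ is $j_t$. Put $x=j_t+2s_{t+1}$ and $\Delta=s'_{t+1}-s_{t+1}$. Since $g_t(B'')=g_t(A')$, the $t$-th digit of $B''$ is $j_t+\Delta$, and
$$\kappa(x+\Delta)=\kappa_t(B'')=\kappa_t(A')=\kappa(x+2\Delta).$$
Moreover, $h(B'')=h(B)$ and $\chi'_t=0$ give $\kappa_t(B'')=\kappa_t(B)=\kappa(x)$. So $x,\ x+\Delta,\ x+2\Delta$ is monochromatic, which forces $\Delta=0$ and proves the claim.

Consequently $A'\subseteq A_l$. Different blocks $B''$ have different $g$-labels and so yield different blocks $A'$. Hence $E\le N_{l,i}$, which settles the case $\chi'_l=1$. If all $\chi'_t$ vanish, then $A'=A_i$ and $h(A_i)=h(B)$. Both labels of $B''$ are then those of $A_i$, so $B''=A_i$ and $E\le\psi(A_i)$. ∎

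## 6 An Almost Linear Formulation

We split $S$ into one term for each level and move each term to the selected block. There it is a function of the remaining digits of $a$ plus a function of the remaining digits of $b$. By the choice of the classes, it is also large enough to pay the penalties of Lemma 5.

**Proposition 6.** *If all weights of an $n\times n$ grid lie in $\{0\}\cup[1,2]$, then $\operatorname{rk}_+S\le n\,2^{O(\log^{2/3}n)}$.*

*Proof.* Assume first that $n=K^d$, and fix a class $\Omega$. For $Z\subseteq G$ we have
$$\begin{aligned}
S_Z(D,p)&=w(Z\cap p^-)+\ell_Z(D,p),\quad\text{where}\\
\ell_Z(D,p)&:=w(Z\cap D\cap\{\beta\ge b\})-w(Z\cap D\cap\{\alpha<a\}).
\end{aligned}$$
Put $\ell_i:=\ell_{A_i}(D,A_i\circ p)$, with $\ell_i:=0$ if $A_i=\bot$. Then $|\ell_i|\le W_i$ and $S=w(p^-)+\ell_0$. For $1\le i\le d$, set
$$\pi_i:=(9^{d-i}-1)W_i,\qquad Q_i:=9^{d-i}W_{i-1}.$$

*The terms of level $i$.* Let $B$ be $\bot$ or an active block of level $i-1$, and let $p\in G$. If $B\ne\bot$, let $B'$ be the child of $B$ containing $B\circ p$. We define two values $\varphi_i^1(B,p),\varphi_i^2(B,p)\in[0,Q_i]$.

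- If $B=\bot$ or $B'$ is not active, both equal $Q_i$.
- Otherwise, split $(B\circ p)^-\cap(B\setminus B')$ into the cells whose first coordinate lies in the range of $B'$, and the others. The two values are the weights of these parts.

The value $\varphi^1_i$ depends on $p$ only through $(b_i,a_i,\dots,a_d)$, and $\varphi_i^2$ only through $(a_i,b_i,\dots,b_d)$. For $p\in\Omega$ all blocks $B_i(p)$ are active, so
$$w(p^-)=\sum_{i=1}^d\sum_{k=1}^2\varphi_i^k(B_{i-1}(p),p).\tag{5}$$

*Moving to the selected block.* Define
$$M_i:=\varphi_i^1(A_{i-1},p)+\varphi_i^2(A_{i-1},p)+\ell_{i-1}-\ell_i.$$
We claim that $M_i\ge\pi_i\chi_i$ for all $D$ and all $p\in G$. If $A_{i-1}=\bot$, or the child $B'$ containing $p'=A_{i-1}\circ p$ is not active, then $M_i\ge2Q_i-2W_{i-1}\ge\pi_i$. Otherwise,
$$M_i=S_{A_{i-1}\setminus B'}(D,p')+\ell_{B'}(D,p')-\ell_i.$$
If $\chi_i=0$, then $B'=A_i$, the last two terms cancel, and $M_i\ge0$. If $\chi_i=1$, then $B'$ is not close, and
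$$M_i\ge\tfrac14(9^d-1)W_i-2W_i\ge(9^{d-1}-1)W_i\ge\pi_i.$$

Once $s_1,\dots,s_{i-1},a_i,b_i$ are fixed, $M_i-\pi_i\chi_i$ is a function of $(D,a_{i+1},\dots,a_d)$ plus a function of $(D,b_{i+1},\dots,b_d)$. By (R1) and (R3),
$$\operatorname{rk}_+(M_i-\pi_i\chi_i)\le(2K)^{i-1}K^2\cdot2K^{d-i}\le2^dKn.$$

*The transfers.* For $i\ge2$ and $k\in\{1,2\}$, consider on the columns $\Omega$ the matrix
$$R_i^k:=\varphi_i^k(B_{i-1}(p),p)-\varphi_i^k(A_{i-1},p)+Q_i\sum_{l<i}(N_{l,i-1}+1)\chi_l .$$
It vanishes if $Q_i=0$. Otherwise, fix the $d-i+2$ digits on which $\varphi_i^k$ depends, and apply Lemma 5 on level $i-1$ to $\varphi_i^k/Q_i$. Summing over these digits gives
$$\operatorname{rk}_+R_i^k\le K^{d-i+2}(2d+1)K^2(3K\Gamma)^{i-1}\le(2d+1)(3\Gamma)^dK^3n.$$

*Summation.* Since $A_0=B_0(p)$, equation (5) yields on $\Omega$
$$S=\ell_d+\sum_{i=1}^d(M_i-\pi_i\chi_i)+\sum_{i=2}^d(R_i^1+R_i^2)+\sum_{l=1}^d\Big(\pi_l-\sum_{i>l}2Q_i(N_{l,i-1}+1)\Big)\chi_l .$$
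The coefficient of $\chi_l$ is non-negative, because (3) gives
$$\sum_{i>l}2Q_i(N_{l,i-1}+1)\le8W_l\sum_{i=l+1}^d9^{d-i}=\pi_l.$$
The term $\ell_d$ is $w(A_d\cap D)$ or $0$. It is non-negative and depends on $p$ only through $s_1,\dots,s_d$. Altogether, $S$ has non-negative rank $O(d^2(3\Gamma)^dK^3n)$ on $\Omega$. Multiplying by (2),
$$\operatorname{rk}_+S\le n\cdot2^{O(\log K+d\sqrt{\log K}+d^2+d\log\log n)}.$$
For general $n$, take $d=\lceil\log^{1/3}n\rceil$ and $K=\lceil n^{1/d}\rceil$, and enlarge the grid to side length $K^d\le2^dn$. ∎

The matrix $S$ is linear in the weights. We may therefore split the weights by order of magnitude into $\Lambda$ parts, rescale each part into $\{0\}\cup[1,2]$, and add the factorizations. Lemma 2 then gives the main result.

**Theorem 7.** *Every interval function $f$ on $T\ge2$ periods, and in particular $f=\mathrm{LCU}^\Sigma$, satisfies*
$$\operatorname{xc}(\operatorname{epi}f)\le\Lambda\cdot T\cdot2^{O(\log^{2/3}T)}.$$

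**Corollary 8.** *We have $\operatorname{xc}(\operatorname{epi}\mathrm{LCU}^\Sigma)=T^{1+o(1)}$ in each of the following cases.*

1. *The costs $C(I)$ are integers with $T^{o(1)}$ bits.*
2. *On the range $[L_{\min},H]$ from the shortest period length to the total length $H$, the function $\mathrm{CU}$ is twice continuously differentiable with $0<c_1\le-\mathrm{CU}''\le c_2$. Both $\log(c_2/c_1)$ and $\log(L_{\max}/L_{\min})$ are at most $T^{o(1)}$.*

*Proof.* In the first case, the inner weights are integers between $0$ and $\max_IC(I)$. In the second, $w_{[t,t']}$ is the integral of $-\mathrm{CU}''(x+\xi+\eta)$ over $(\xi,\eta)\in[0,L^t]\times[0,L^{t'}]$, where $x$ is the length of $[t+1,t'-1]$. It thus lies in $[c_1L_{\min}^2,c_2L_{\max}^2]$. In both cases $\Lambda\le T^{o(1)}$. ∎

For the exponential cost function $V(1-e^{-\lambda L})+F$ we may take $c_2/c_1\le e^{\lambda H}$. The corollary then covers every division of a fixed horizon into periods whose lengths differ by polynomial factors.

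**Remark 9.** The saving cannot extend to the number of non-zero coefficients. Take $\mathrm{PDT}=0$ and $n$ periods of length $1$, followed by $n+1$ periods of length $n$. The $n^2$ values $\mathrm{CU}(a+bn)$ with $1\le a,b\le n$ are coordinates of vertices of the epigraph. A small smooth perturbation of $\mathrm{CU}(L)=\sqrt L$ makes them algebraically independent, within case 2 of Corollary 8. They lie in the field generated by the coefficients of any extended formulation, so there are at least $n^2$ different non-zero coefficients. This is the argument of Fiorini, Rothvoß and Tiwary (2012). For such instances, every formulation with $T^{1+o(1)}$ variables and constraints is dense.

## 7 Weights of Arbitrary Magnitude

We now allow all non-negative weights and use a single level of blocks, with $d=2$ and $K=m$. The blocks of a diagonal will share their rank-one terms after a rescaling. The first lemma describes what can be subtracted cheaply within one block.

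For a block $B$ of level 1 and $p\in B$, write
$$\mu=w(B\cap p^-),\quad\nu=w(B\cap p^+),\quad\delta=w(B\cap D),\quad\bar\delta=w(B\setminus D),\quad e=S_B(D,p).$$

**Lemma 10.** *There is a cone $\mathcal C_B$, generated by $5m+1$ non-negative functions of $D$, that contains $1$, $\delta$, $\bar\delta$ and, for every $p\in B$, the functions*
$$\bar\delta+\nu-e,\qquad\delta+\mu-e,\qquad2(\mu+\nu)-e.$$

*Proof.* Let $X_a=B\cap\{\alpha<a\}$ and $Y_b=B\cap\{\beta\ge b\}$. For $X,Y\subseteq B$, put
$$\begin{aligned}
\varepsilon(X,Y)&:=w\big((X\setminus Y)\setminus D\big)+w\big((Y\setminus X)\cap D\big)\\
&\phantom{:}=w(X\setminus Y)+w(Y\cap D)-w(X\cap D).
\end{aligned}$$
Then $e=\varepsilon(X_a,Y_b)$ and $\mu+\nu=w(X_a\triangle Y_b)$. For each $a$, let $Y'_a$ be a set $Y_b$ minimizing $w(X_a\triangle Y_b)$. The generators are the constant $1$, the $m$ functions $\varepsilon(Y'_a,X_a)$, and the functions $w(R\cap D)$ and $w(R\setminus D)$ for the $2m$ rows and columns $R$ of $B$.

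The cone contains $\delta$ and $\bar\delta$. Comparing cell by cell shows that it also contains
$$\begin{aligned}
\bar\delta+\nu-e&=w\big((B\setminus X_a)\setminus D\big)+w(Y_b\setminus D),\\
\delta+\mu-e&=w(X_a\cap D)+w\big((B\setminus Y_b)\cap D\big).
\end{aligned}$$
Finally, $\varepsilon(Y_b,Y'_a)\in\mathcal C_B$ because both sets are unions of rows. The sum $e+\varepsilon(Y_b,Y'_a)+\varepsilon(Y'_a,X_a)$ does not depend on $D$, and equals
$$w(X_a\setminus Y_b)+w(Y_b\setminus Y'_a)+w(Y'_a\setminus X_a)\le w(X_a\triangle Y_b)+w(X_a\triangle Y'_a)\le2(\mu+\nu).$$
Hence $2(\mu+\nu)-e\in\mathcal C_B$. ∎

The second lemma provides the scaling factors.

**Lemma 11.** *Let $J_1,\dots,J_k$ be closed real intervals of positive length with disjoint interiors, and let $t_i\in J_i$. There are a coloring of the intervals with 121 colors and numbers $\sigma_i>0$ such that, for all $i\ne j$ of the same color,*
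$$5\sigma_i|x-t_i|\le\sigma_j|x-t_j|\qquad(x\in J_i).$$

*Proof.* Process the intervals by non-increasing length. Let the current interval $J$ have length $\theta$ and marked point $t$. At most 120 earlier intervals have distance less than $60\theta$ from $J$, and we give $J$ a color that none of them has. If this color is new, put $\sigma=1$. Otherwise let $\eta(x)=\min_i\sigma_i|x-t_i|$, taken over the earlier intervals of this color, and put $\sigma=\eta(t)/(6\theta)$.

For $x\in J$ we have $|x-t_i|\ge\frac56|t-t_i|$ for all these $i$. Hence $\eta(x)\ge\frac56\eta(t)=5\sigma\theta\ge5\sigma|x-t|$.

For $x$ in an earlier interval $J_i$ of this color, induction gives $\sigma_i|x-t_i|=\eta(x)$. Let $i^*$ attain $\eta(t)$. Both $|x-t|$ and $|t-t_{i^*}|$ are at least $60\theta$, so
$$\eta(x)\le\eta(t)\Big(1+\frac{|x-t|}{|t-t_{i^*}|}\Big)\le\frac{\eta(t)\,|x-t|}{30\,\theta}=\frac{\sigma|x-t|}5.\qquad∎$$

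**Theorem 12.** *Every interval function $f$ on $T$ periods, and in particular $f=\mathrm{LCU}^\Sigma$, satisfies $\operatorname{xc}(\operatorname{epi}f)=O(T^{3/2})$.*

*Proof.* By Lemma 2 it suffices to show $\operatorname{rk}_+S=O(m^3)$ for $n=m^2$. The children of $G$ form $2m-1$ diagonals. Fix one of them, $B_1,\dots,B_k$ with $k\le m$, and let $Z$ be its union. We show that $S=S_{G\setminus Z}+S_Z$ has non-negative rank $O(m^2)$ on the columns $p\in Z$.

For $p=(a,b)\in B_j$, the contribution of a cell outside $B_j$ depends on only one of $a$ and $b$. So (R3) gives $\operatorname{rk}_+S_{G\setminus Z}\le2km$ on these columns.

For a down-set $D$, let $i=i(D)$ be the last index such that $B_i$ meets $D$, or $1$ if there is none. The earlier blocks lie in $D$ and the later ones avoid $D$. Fix an offset $q$, that is, the second digits of both coordinates. Let $\mu_j,\nu_j$ belong to the point $p_j$ of $B_j$ with this offset, and let $\delta,\bar\delta,e$ belong to $B_i$ and $p_i$. Then
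$$S_Z(D,p_j)=\begin{cases}
\bar\delta+\sum_{i<l<j}w(B_l)+\mu_j&\text{if }j>i,\\
e&\text{if }j=i,\\
\delta+\sum_{j<l<i}w(B_l)+\nu_j&\text{if }j<i.
\end{cases}$$
Put $t_j=\sum_{l<j}(\mu_l+\nu_l)+\mu_j$, and apply Lemma 11 to those intervals $J_j=[t_j-\mu_j,\,t_j+\nu_j]$ that have positive length. For each color $c$, define $E_{q,c}(D)=\sigma_{i}e$ if $i=i(D)$ has color $c$, and $E_{q,c}(D)=0$ otherwise.

We claim that each column $S_Z(\cdot,p_j)$ is a non-negative combination of the functions $E_{q,c}$ and the generators of the cones $\mathcal C_{B_i}$, each restricted to $\{D:i(D)=i\}$ and extended by zero. Over all offsets, these are at most $121m^2+k(5m+1)$ functions, so the claim completes the proof.

If $j$ has color $c$, subtract $E_{q,c}/\sigma_j$ from the column. If $j$ has no color, subtract nothing; in this case $e=0$ whenever $i(D)=j$. Either way, the remainder vanishes where $i(D)=j$. Where $i(D)=i\ne j$, it equals $S_Z-\rho e$, with $\rho=\sigma_i/\sigma_j$ if $i$ and $j$ share a color and $\rho=0$ otherwise. We show that it lies in $\mathcal C_{B_i}$.

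Let $j>i$ and $\gamma=t_j-t_i-\nu_i\ge0$. As $\mu_l+\nu_l\le w(B_l)$, the remainder is $\bar\delta+\gamma-\rho e$ plus a non-negative constant. Lemma 11, at the two endpoints of $J_i$, gives
$$5\rho\nu_i\le\gamma,\qquad5\rho\mu_i\le\gamma+\mu_i+\nu_i.$$
If $\rho\le1$, write
$$\bar\delta+\gamma-\rho e=\rho(\bar\delta+\nu_i-e)+(1-\rho)\bar\delta+(\gamma-\rho\nu_i).$$
If $\rho>1$, adding the two inequalities gives $2\rho(\mu_i+\nu_i)\le\gamma$, and we write
$$\bar\delta+\gamma-\rho e=\rho\big(2(\mu_i+\nu_i)-e\big)+\bar\delta+\big(\gamma-2\rho(\mu_i+\nu_i)\big).$$
By Lemma 10, all terms lie in $\mathcal C_{B_i}$. The case $j<i$ is the same with $\gamma=t_i-\mu_i-t_j$, after exchanging $\mu$ with $\nu$ and $\delta$ with $\bar\delta$. ∎

Both theorems have a polar form. For weights $w_I\ge0$, let
$$P_w=\sum_Iw_I\operatorname{conv}\{\mathbf e_t:t\in I\}\subseteq\mathbb R^T.$$
If all weights are positive, this Minkowski sum is an associahedron with $\binom{T+1}2-1$ facets (Postnikov, 2009).

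**Corollary 13.** *The extension complexity of $P_w$ is $O(T^{3/2})$ and at most $\Lambda\,T\,2^{O(\log^{2/3}T)}$.*

*Proof.* On $[0,1]^T$, the support function of $P_w$ is the interval function $f$ with weights $w$. Hence $x\in P_w$ if and only if $\sum_tx_t=f(\mathbf 1)$ and $\max\{x^\top v-z:(v,z)\in\operatorname{epi}f\}\le0$. Dualizing this linear program, as in Martin (1991), gives $\operatorname{xc}(P_w)\le\operatorname{xc}(\operatorname{epi}f)+1$. ∎

## 8 Conclusion

An exact model of concave start-up costs never needs one inequality per offline interval. The number $O(T^{3/2})$ always suffices, and for data of moderate precision the extension complexity is $T^{1+o(1)}$. These are structural results. The constants are large and the systems are dense, so we claim no computational advantage at present-day horizons.

We have not been able to remove the factor $\Lambda$ from Theorem 7. It matters, for example, for exponential costs with a fixed period length and a growing horizon, where $\Lambda$ grows linearly and only Theorem 12 improves on the quadratic bound. Whether every concave instance has extension complexity $T^{1+o(1)}$ remains open.
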